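\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\p}{\mathbf{p}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\promax}{\textsc{ProMax}}
\newcommand{\pricing}{\textsc{Pricing}}
\newcommand{\gap}{\textsc{Gap}}
\newcommand{\NP}{\textbf{NP}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\fail}{\mathrm{fail}}

\begin{document}

\title{Pricing over Acyclic Social Networks: A Dichotomy for Concave Thresholds\\ and Inapproximability for Independent Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller who relies on word of mouth must decide whom to seed and what to charge each user.
For fixed prices, revenue is submodular in the seed set under the Independent Cascade (IC) model and under every threshold model with a concave threshold distribution on $[0,1]$.
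We show that choosing the prices splits this family apart.
As in the work of Lu and Lakshmanan, personal prices are set in advance and only buyers pass on influence.
Valuations are i.i.d.\ uniform on $[0,1]$, or more generally have a continuous distribution function with $F(p)\ge\gamma p$ for a constant $\gamma>0$.
On directed acyclic networks with given seeds, uniform thresholds (the Linear Threshold model) can be priced optimally by backward induction.
For \emph{every other} concave threshold distribution, we prove that the optimal revenue on $n$ users is \NP-hard to approximate within $n^{\delta}$, for some $\delta>0$ depending on the distribution.
The factor is $n^{1/4-\epsilon}$ even for certain distributions arbitrarily close to uniform.
Under IC, approximation within any constant is \NP-hard, and the Exponential Time Hypothesis rules out a factor of $n^{\delta/\log\log n}$.
These bounds hold on acyclic networks with one seed.
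When any number of seeds may be bought, at a cost that is large compared with one valuation, it is equally hard to tell whether one seed can repay its cost that many times over or no campaign is profitable at all.
\end{abstract}

\section{Introduction}\label{sec:intro}

The algorithmic theory of viral marketing depends little on the choice of diffusion model.
Kempe et al.~\cite{kempe} showed that the spread of influence is submodular in the seed set under both the \emph{Linear Threshold} (LT) and the \emph{Independent Cascade} (IC) model.
Mossel and Roch~\cite{mossel} extended this to all locally submodular threshold models.
In particular, the uniform thresholds of LT can be replaced by thresholds with any concave distribution function, and the greedy algorithm keeps its guarantee.

Influence alone earns nothing, however.
Lu and Lakshmanan~\cite{lu} added prices and private valuations to LT.
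In their LT-V model, an influenced user buys only if her valuation is at least her price, and only buyers influence others.
Their \emph{profit maximization} problem (\promax) asks for a seed set together with a price for every user.
They proved that profit is submodular in the seed set for fixed prices, gave heuristics for setting prices, and proposed carrying the approach over to IC.
This leaves a basic question: does the model-independent theory survive once prices have to be chosen too?

We show that it does not.
Throughout, prices are fixed before the diffusion starts, networks are directed and acyclic, and all users share one valuation distribution.
That distribution may be uniform on $[0,1]$, or any other that satisfies condition~\eqref{eq:F} below.

Our first result is a dichotomy for concave threshold distributions on $[0,1]$.
If thresholds are uniform, a simple recursion finds optimal prices for any given seeds.
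Otherwise, the optimal revenue from one given seed is \NP-hard to approximate within $n^{\delta}$, where $n$ is the number of users and $\delta>0$ depends on the distribution (Theorem~\ref{thm:concave}).
For the distribution function $t+\kappa t(1-t)$, with any fixed $\kappa\in(0,1)$ however small, the factor is $n^{1/4-\epsilon}$.
Thus LT is the only tractable member of a family in which seed selection is uniformly well behaved.

Our second result concerns IC (Theorem~\ref{thm:ic}).
On networks of depth $D$, charging a single level of users and serving the others for free is a $D$-approximation.
We prove that a factor of $D^{\delta}$ is \NP-hard for every sufficiently large constant $D$, so no constant factor is achievable unless $\textbf{P}=\NP$.
Under the Exponential Time Hypothesis (ETH), even the factor $n^{\delta/\log\log n}$ is out of reach.
The proof nests a network inside itself many times.
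Its main ingredient is a construction in which every unit of revenue must be paid for with an increase in the probability that the cascade dies, and which keeps this property when nested.

Both theorems also cover an unrestricted choice of seeds, provided that a seed costs much more than any one user will pay.
It is then hard to distinguish networks in which one seed repays its cost many times over from networks in which no campaign has positive profit.
With prices fixed, a high return on seeding is the easy case, where a greedy algorithm earns almost the optimal profit~\cite{jin}.
The difficulty therefore comes from the prices.

\paragraph{Road-map.}
Sec.~\ref{sec:related} reviews earlier work.
Sec.~\ref{sec:model} sets up the models and gives two elementary algorithms.
Sec.~\ref{sec:concave} proves the hardness side of the dichotomy, and Sec.~\ref{sec:ic} treats IC.
Sec.~\ref{sec:discuss} describes what remains open.

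\section{Background and Related Work}\label{sec:related}

\paragraph{Diffusion Models.}
Kagan et al.~\cite{kagan} study linear threshold models with general threshold distributions, and show that concavity suffices for the greedy guarantee.
Chen et al.~\cite{chen} observed that activation probabilities under LT obey a linear recursion on acyclic graphs.
Seed selection under LT nevertheless remains APX-hard on such graphs~\cite{liutao}.
Schoenebeck and Tao~\cite{schoenebeck} showed that slight departures from submodularity make influence maximization polynomially hard to approximate.
Our dichotomy has a similar flavor, but all the models in it are submodular.

\paragraph{Pricing and Profit.}
The closest work besides~\cite{lu} is that of Arthur et al.~\cite{arthur}.
They choose personal prices for a cascade from given seeds, prove \NP-hardness, and obtain a constant factor from spanning trees with many leaves.
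Their graphs are undirected, and a single recommendation always succeeds when the product is free.
In our setting, as in~\cite{lu}, a user may remain uninfluenced even at price zero.
Hartline et al.~\cite{hartline} obtain constant factors when the seller can approach any buyer directly, and Mirrokni et al.~\cite{mirrokni} do so for free samples followed by one common price.
For a monotone submodular revenue and additive seed costs, Jin et al.~\cite{jin} guarantee profit $R-C-C\ln(R/C)$, where $R$ and $C$ are the revenue and cost of the optimal seed set.
Eden et al.~\cite{eden} reduce independent set to the pricing of social goods, where users free-ride on their neighbors' purchases.
In our models a purchase can only make other purchases more likely.
We know of no earlier published super-constant hardness bound for choosing prices in them.

\paragraph{Techniques.}
We start from the hardness of independent set in general graphs~\cite{zuckerman} and in bounded-degree graphs~\cite{afwz}.
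Building a reliable gate from layers of noisy ones, as in Lemma~\ref{lem:or}, goes back to von Neumann~\cite{vonneumann}, and layered gadgets also drive the reduction in~\cite{schoenebeck}.
Amplifying a gap by substituting an instance into itself is classical too; see Karger et al.~\cite{karger}.

\section{Submodular Models with User Valuations and Their Properties}\label{sec:model}

We define the models and problems in Sec.~\ref{sec:def}.
Sec.~\ref{sec:easy} gives the two algorithms against which our lower bounds should be read.

\subsection{Model and Problem Definition}\label{sec:def}

A \emph{network} is a directed acyclic graph $G=(V,E)$ with $n$ users and rational edge weights $w_{uv}\in[0,1]$.
Its \emph{depth} $D$ is the number of users on a longest path.
Valuations are independent, with a fixed continuous distribution function $F$ such that
\begin{equation}\label{eq:F}
F(0)=0,\qquad F(1)=1,\qquad F(p)\ge\gamma p\quad\text{for all }p\in[0,1],
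\end{equation}
for some rational $\gamma\in(0,1]$.
This covers the uniform distribution and any normal distribution conditioned on $[0,1]$.
Some such condition is needed: if valuations are bounded away from zero, one price that everybody accepts gives a constant factor.
We fix a rational price $p^\circ$ with $r=p^\circ(1-F(p^\circ))>0$.

\paragraph{Diffusion Dynamics.}
A \emph{campaign} consists of a seed set $S$ and prices $\p\in[0,1]^V$.
User $u$ \emph{declines} if her valuation is below $p_u$, which happens with probability $h_u=F(p_u)$.
Seeds are influenced at the start.
An influenced user who does not decline \emph{adopts} and pays her price.
A user who does not adopt, for whatever reason, \emph{fails}.
Influence spreads by one of the following rules.
\begin{itemize}
\item \emph{The $H$-V model.}
Here $H$ is a fixed distribution function that is concave on $[0,1]$, with $H(0)=0$ and $H(1)=1$.
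The weights entering each user sum to at most $1$.
Each user draws an independent threshold from $H$, and is influenced once the weight from her adopting in-neighbors reaches it.
The case $H(t)=t$ is LT-V.
\item \emph{The IC-V model.}
Each edge $(u,v)$ is live independently with probability $w_{uv}$.
A user is influenced once she has a live edge from an adopter.
\end{itemize}

Let $R(S,\p)$ be the expected total payment.
With an acquisition cost of $c_a$ per seed, the profit is $R(S,\p)-c_a|S|$.
\promax{} asks to maximize the profit over all campaigns.
\pricing{} asks to maximize $R(S,\p)$ over $\p$ for a given $S$.
For fixed $\p$, the revenue is submodular in $S$ in all these models: condition on the valuations, delete the users who decline, and apply~\cite{kempe,mossel}.

We use three simple facts.
First, lowering prices can only enlarge the sets of influenced and adopting users.
Second, whether $u$ is influenced does not depend on her valuation, so her expected payment given that she is influenced is
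\begin{equation}\label{eq:pay}
p_u(1-h_u)\le\min\{1,\,h_u/\gamma\}.
\end{equation}
Third, under IC-V a user adopts exactly when some seed has a live path to her on which nobody declines.
Hence, in that model,
\begin{equation}\label{eq:subadd}
R(S,\p)\le\sum_{u\in S}R(\{u\},\p).
\end{equation}

We state our lower bounds for one promise problem that covers both \pricing{} and \promax.

\begin{definition}[$\gap(\rho)$]
Given a network, a user $s$ and a rational number $c\ge1$, distinguish between the following cases.
\begin{itemize}
\item \textsc{Yes}: $R(\{s\},\p)\ge\rho c$ for some $\p\in\{0,p^\circ\}^V$.
\item \textsc{No}: $R(S,\p)\le c|S|$ for all $S\subseteq V$ and all $\p\in[0,1]^V$.
\end{itemize}
\end{definition}

If $\gap(\rho)$ is \NP-hard, then so is approximating the optimal value of \pricing{} within any factor below $\rho$.
The next lemma handles algorithms that return a campaign without its value.

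\begin{lemma}\label{lem:search}
Suppose that the diffusion can be simulated in polynomial time and that $\rho>2$.
A polynomial-time algorithm for either task below yields a bounded-error randomized polynomial-time algorithm for $\gap(\rho)$.
\begin{enumerate}
\item[(a)] Find prices whose revenue is within a factor $\rho/2$ of optimal for one given seed.
\item[(b)] Given $c_a$, find a campaign of positive profit whenever some one-seed campaign has revenue at least $(\rho/2)c_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run the algorithm with seed $s$ in (a), or with $c_a=2c$ in (b).
In the \textsc{Yes} case it returns a campaign with $S\neq\emptyset$ and $R(S,\p)\ge2c|S|$.
In the \textsc{No} case every campaign has $R(S,\p)\le c|S|$.
The payment in one run lies in $[0,n]$ and $c\ge1$, so $O(n^2)$ simulations separate the cases.
\end{proof}

In our reductions $c$ grows with the instance.
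The normalization $c_a<1$ of~\cite{lu} is recovered in (b) by dividing all amounts of money, valuations included, by $4c$.
Statements about \pricing{} involve no seed cost and need no rescaling.

\subsection{A Tractable Special Case and a Baseline}\label{sec:easy}

The first proposition is a direct consequence of the linearity observed in~\cite{chen}.

\begin{proposition}[Uniform thresholds]\label{prop:lt}
Under LT-V on an acyclic network with given seeds $S$, define in reverse topological order
\[
y_u=\sum_{v\notin S}w_{uv}Y_v,\qquad Y_u=\max_{p\in[0,1]}\,(1-F(p))(p+y_u).
\]
The maximizers form an optimal price vector, with revenue $\sum_{s\in S}Y_s$.
\end{proposition}

\begin{proof}
Fix $\p$, and let $ip(v)$ be the probability that $v$ is influenced.
The threshold of $v$ is independent of the states of her in-neighbors.
So $ip(v)=\sum_u w_{uv}(1-h_u)\,ip(u)$ for $v\notin S$, while $ip(v)=1$ for $v\in S$.
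Expanding $R(S,\p)=\sum_v ip(v)(1-h_v)p_v$ gives
\[
R(S,\p)=\sum_{(u_0,\dots,u_j)}p_{u_j}\prod_{i=0}^{j}(1-h_{u_i})\prod_{i=1}^{j}w_{u_{i-1}u_i},
\]
where the sum is over paths whose only seed is $u_0$.
This equals $\sum_{s\in S}Y_s(\p)$, where $Y_u(\p)=(1-h_u)\bigl(p_u+\sum_{v\notin S}w_{uv}Y_v(\p)\bigr)$.
By induction $Y_u(\p)\le Y_u$, with equality for all $u$ at the maximizing prices.
\end{proof}

This takes $O(n+|E|)$ arithmetic operations and $n$ one-dimensional maximizations.
For uniform valuations the maximizer is $\max\{0,(1-y_u)/2\}$.
Since $ip(v)\le1$, a rounding error of $\epsilon$ at each user costs $O(n\epsilon)$ in total.

\begin{proposition}[Charging one level]\label{prop:depth}
In each of the models above, \pricing{} on acyclic networks of depth $D$ has a $D$-approximation among $D$ explicit price vectors.
\end{proposition}

\begin{proof}
Let $p^*$ maximize $p(1-F(p))$, with value $r^*$.
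Let $ip_0(v)$ be the probability that $v$ is influenced when all prices are zero.
No prices earn more than $r^*\sum_v ip_0(v)$.
Define the level of $v$ as the number of users on a longest path ending at $v$.
No path joins two users of the same level.
So charging $p^*$ on one level and $0$ elsewhere earns $r^*ip_0(v)$ from each $v$ on that level.
The $D$ resulting revenues sum to the upper bound.
\end{proof}

\section{Hardness for All Other Concave Thresholds}\label{sec:concave}

\begin{theorem}[Non-uniform thresholds]\label{thm:concave}
Let $F$ satisfy~\eqref{eq:F}, and let $H$ be any concave distribution function on $[0,1]$, with $H(0)=0$ and $H(1)=1$, other than $H(t)=t$.
There is $\delta>0$, depending only on $H$, such that $\gap(n^\delta)$ is \NP-hard under $H$-V on acyclic networks.
If the left derivative $H'(1)$ is positive, then $\gap(n^{1/4-\epsilon})$ and $\gap(D^{1/2-\epsilon})$ are \NP-hard for every $\epsilon\in(0,1/4)$.
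\end{theorem}

Both of our reductions start from an undirected graph $\Gamma$ with vertex set $[m]$, edge set $\Ed$ and independence number $\alpha$.
Write $e(Z)$ for the number of edges inside $Z\subseteq[m]$.
Deleting one endpoint of each such edge leaves an independent set, so
\begin{equation}\label{eq:ind}
e(Z)\ge|Z|-\alpha .
\end{equation}
We build a long chain of stages.
The cascade passes a stage almost surely if the users who are charged correspond to an independent set.
Earning much more from the stage creates a noticeable risk that the cascade stops there.

\subsection{Two Gadgets}

A \emph{gadget} is an acyclic group of non-seed users with one output user.
It receives edges from earlier users, called its inputs.
Parallel edges are merged by adding their weights.
The first gadget is the only place where we use the fact that $H$ is not uniform.

\begin{lemma}[OR gadget]\label{lem:or}
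For every $\xi\in(0,1/2)$ there is a gadget with two inputs, $O(\log^2(1/\xi))$ users and depth $O(\log(1/\xi))$ that has the following properties.
If both inputs fail, the output fails.
If some input adopts and the gadget's prices are zero, the output adopts with probability at least $1-\xi$.
\end{lemma}

\begin{proof}
Let $\mu=H(1/2)-1/2$.
Since $H$ is concave and is not the identity, $\mu>0$.
Concavity also gives $1-H(t)\le(1-2\mu)(1-t)$ for $t\in[1/2,1]$.

Take $K$ layers of $K$ users each, followed by the output.
Each user in the first layer has weight $1/2$ from each input.
Every later user, including the output, has weight $1/K$ from each user of the preceding layer.
The first property follows from $H(0)=0$.

For the second, let $X_j$ be the fraction of layer $j$ that adopts, and let $\mathcal G_j$ be the event that $X_1,\dots,X_j\ge1/2$.
Given any history in $\mathcal G_{j-1}$, the users of layer $j$ adopt independently with probability at least $1/2+\mu$.
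By Hoeffding's inequality, $\Pr[\mathcal G_K]\ge1-Ke^{-2\mu^2K}$.
Moreover,
\[
\Ex[(1-X_{j+1})\mathbf 1_{\mathcal G_{j+1}}]\le\Ex[(1-H(X_j))\mathbf 1_{\mathcal G_j}]\le(1-2\mu)\,\Ex[(1-X_j)\mathbf 1_{\mathcal G_j}].
\]
Hence the output fails with probability at most $(1-2\mu)^K+Ke^{-2\mu^2K}$, and $K=O(\log(1/\xi))$ suffices.
\end{proof}

\begin{lemma}[Collector]\label{lem:collector}
For every $k\ge2$ there is a gadget with $k$ inputs (not necessarily distinct), at most $k$ users and depth $O(\log k)$, and an integer $1\le\Lambda_k\le k^{O(1)}$, with the following properties.
If all inputs adopt and the gadget's prices are zero, the output adopts.
For all prices and every joint distribution of the inputs,
\begin{equation}\label{eq:collector}
\sum_{i=1}^k\Pr[\text{input $i$ fails}]+\sum_{u\text{ in the gadget}}h_u\;\le\;k\Lambda_k\Pr[\text{the output fails}].
\end{equation}
If $H'(1)>0$, one user suffices and $\Lambda_k=O(1)$.
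\end{lemma}

\begin{proof}
Suppose first that $H'(1)>0$.
Take one user $u$ with weight $1/k$ from each input.
If $j$ inputs fail, she stays uninfluenced with probability $1-H(1-j/k)\ge H'(1)\,j/k$.
She also fails with probability at least $h_u$.
So any $\Lambda_k\ge1+1/H'(1)$ works.

In general, let $\tau=\min\{t:H(t)=1\}$.
Choose a rational $w\le1/2$ in $[\tau/2,\tau)$, so that $H(w)<1=H(2w)$, and a rational $q$ with $0<q\le1-H(w)$.
Take a balanced binary tree whose leaves are the inputs and whose root is the output.
Each of its $k-1$ users has weight $w$ from each child.
The first property holds because $H(2w)=1$.
Given that a child fails, the parent fails with probability at least $q$.
So each of the fewer than $2k$ terms on the left of~\eqref{eq:collector} is at most $q^{-\lceil\log_2k\rceil}\Pr[\text{the output fails}]$.
Take $\Lambda_k=\lceil2q^{-\lceil\log_2k\rceil}\rceil$.
\end{proof}

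\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
For every fixed $\epsilon'>0$, it is \NP-hard to distinguish $\alpha\ge m^{1-\epsilon'}$ from $\alpha\le m^{\epsilon'}$~\cite{zuckerman}.
Put $\lambda=m$ if $H'(1)>0$, and $\lambda=m^2$ otherwise.
Let
\[
L=\bigl\lceil(m\Lambda_m\Lambda_\lambda/\gamma)^2\bigr\rceil,\qquad\xi=1/(2mL).
\]
A \emph{stage} has an entry user $a$ and, for each $i\in[m]$, the following parts.
\begin{itemize}
\item \emph{Group $i$} consists of $\lambda$ \emph{customers}, each with weight $1$ from $a$, and a collector on these customers with output $b_i$.
\item A second collector has $m$ inputs and output $b'_i$. Its $j$-th input is $b_j$ if $ij\in\Ed$, and is $a$ otherwise.
\item An OR gadget with error $\xi$ has inputs $b_i,b'_i$ and output $o_i$.
\end{itemize}
A last collector has inputs $o_1,\dots,o_m$, and its output is the exit of the stage.
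Each group has at most $2\lambda$ users, and $O(\lambda\log^2m)$ users of the stage lie outside the groups.
The network is a chain of $L$ stages, with an edge of weight $1$ from each exit to the next entry.
Let $s$ be the first entry.

\emph{The \textsc{Yes} case.}
Let $I$ be a maximum independent set.
In every stage, charge $p^\circ$ to the customers of the groups in $I$, and charge $0$ to everybody else.
Suppose that $a$ adopts.
Then $b_i$ adopts for every $i\notin I$.
For $i\in I$, no neighbor of $i$ is in $I$, so $b'_i$ adopts.
Thus every OR gadget has an adopting input, and the exit adopts with probability at least $1-m\xi$.
Every entry therefore adopts with probability at least $1/2$, and
\begin{equation}\label{eq:yes1}
R(\{s\},\p)\ge r\lambda L\alpha/2 .
\end{equation}

\emph{The \textsc{No} case.}
Fix any campaign with $S\neq\emptyset$, and consider a stage that contains no seed.
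Nobody in it pays unless its entry adopts, so condition on that event.
Let $\phi$ be the probability that the exit fails, let $f_i$ be the probability that $b_i$ fails, and write the expected payment of group $i$ as $2\lambda g_i$.
By~\eqref{eq:pay} and~\eqref{eq:collector},
\[
g_i\le\min\{1,\ \Lambda_\lambda f_i/\gamma\}.
\]
The states of $b_i$ and $b'_i$ depend on disjoint sets of thresholds and valuations, so they are independent.
If both fail, then $o_i$ fails.
Applying~\eqref{eq:collector} to the last collector and to each collector with output $b'_i$ gives
\[
\phi\;\ge\;\frac1{m\Lambda_m}\sum_if_i\Pr[b'_i\text{ fails}]\;\ge\;\frac1{(m\Lambda_m)^2}\sum_{ij\in\Ed}f_if_j\;\ge\;\frac1L\sum_{ij\in\Ed}g_ig_j .
\]
Now take expectations in~\eqref{eq:ind} for a random set that contains each $i$ independently with probability $g_i$.
This gives $\sum_ig_i\le\alpha+L\phi$.
So the stage pays at most $2\lambda\alpha+2\lambda L\phi+O(\lambda\log^2m)$ in conditional expectation.

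Let $P_t$ be the probability that the entry of stage $t$ adopts, and let $\phi_t$ be the value of $\phi$ for that stage.
Along a maximal run of seedless stages we have $P_{t+1}\le P_t(1-\phi_t)$, so $\sum_tP_t\phi_t\le1$ over the run.
A run that precedes all seeds has $P_t=0$ throughout, and there are at most $|S|$ other runs.
At most $|S|$ stages contain a seed, and each of them pays at most its size, which is $O(\lambda m)=O(\lambda L)$.
Summing over all stages,
\begin{equation}\label{eq:no1}
R(S,\p)\le C_1\lambda L\,(\alpha+\log^2m)\,|S|
\end{equation}
for a constant $C_1$.

By~\eqref{eq:no1}, an integer $c=\Theta(\lambda Lm^{\epsilon'})$ makes the instance a \textsc{No} instance whenever $\alpha\le m^{\epsilon'}$.
By~\eqref{eq:yes1}, it is a \textsc{Yes} instance with $\rho=\Omega(m^{1-2\epsilon'})$ whenever $\alpha\ge m^{1-\epsilon'}$.
The network has $n=O(L\lambda m)=m^{O(1)}$ users, with an exponent that depends only on $H$.
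This proves the first claim.
If $H'(1)>0$, then $L=O(m^2)$, $n=O(m^4)$ and $D=O(m^2\log m)$, and a small $\epsilon'$ gives the second claim.
\end{proof}

\section{Hardness for the Independent Cascade Model}\label{sec:ic}

A collector never fails when all its inputs adopt and its prices are zero, yet it reacts to the loss of any one input.
No such gadget exists under IC.
An output that is reached with certainty is reached along a path of certain edges, and so needs only one input.
We therefore settle for a constant gap from one chain of stages, and multiply gaps by nesting chains.

\begin{theorem}[Independent cascades]\label{thm:ic}
Let $F$ satisfy~\eqref{eq:F}.
There is $\delta>0$ such that the following hold under IC-V on acyclic networks.
\begin{enumerate}
\item[(i)] For every sufficiently large constant $D_0$, $\gap(D_0^{\delta})$ is \NP-hard on networks of depth at most $D_0$.
\item[(ii)] For every $\epsilon\in(0,1)$, $\gap(2^{\log^{1-\epsilon}n})$ has no polynomial-time algorithm, unless \NP{} is contained in quasi-polynomial time.
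\item[(iii)] $\gap(n^{\delta/\log\log n})$ has no polynomial-time algorithm, unless ETH fails.
\end{enumerate}
\end{theorem}

We use the following consequence of the PCP theorem and derandomized graph products~\cite{afwz}.
There is a constant $d\ge2$ such that it is \NP-hard, given a graph $\Gamma$ of maximum degree at most $d$ and an integer $k$, to distinguish $\alpha\ge600k$ from $\alpha\le k$.
Fix the constants
\[
\Delta=d+1,\qquad\eta=\frac1{16\Delta^2},\qquad A=\frac{4\Delta}{\eta},\qquad B=8A\Delta .
\]
We always have $m/\Delta\le\alpha\le m$ and $\alpha\ge m-|\Ed|$.
So we may assume that $m/\Delta\le k\le m/600$ and $|\Ed|\ge m/2$, since otherwise the answer is evident.
By taking disjoint copies of $\Gamma$, we may also assume that $m\ge2(A+dB)$.
Put
\[
\beta=k/m,\qquad x=1-A/m,\qquad y=1-B/m .
\]
Then $\beta\ge1/\Delta$, $k\ge A$, and $xy^d\ge1-(A+dB)/m\ge1/2$.

\subsection{Modules and Stages}

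A \emph{module} is an acyclic IC-V network with an entry user and an exit user, which may coincide.
When the entry is the only seed, let $\rev(\p)$ be the revenue and let $\fail(\p)$ be the probability that the exit fails.
The \emph{base failure} of the module is $f=\fail(\mathbf 0)$.
Note that $\fail(\p)\ge f$ for all $\p$.

\begin{definition}[Bounded module]\label{def:bounded}
A module with base failure $f$ is \emph{$N$-bounded} if, for all prices $\p$ and all users $u$,
\[
\rev(\p)\le N\,(\fail(\p)-f)\qquad\text{and}\qquad R(\{u\},\p)\le N .
\]
\end{definition}

It matters that the first inequality has no additive slack.
Any revenue available without risk could be collected from every copy of the module, and after repeated nesting it would outweigh the gap.

Let $X$ be a module with base failure $f\le\eta$.
A \emph{stage} over $X$ consists of a \emph{gate} user, copies $X^1,\dots,X^m$ of $X$, and an \emph{edge user} for each $ij\in\Ed$.
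It is followed by another gate, which does not belong to it.
Its edges are as follows.
\begin{itemize}
\item The gate has an edge of probability $1$ to the entry of each copy.
\item The exits of $X^i$ and $X^j$ have edges of probability $1$ to the edge user of $ij$.
\item The exit of each copy has an edge of probability $A/m$ to the next gate.
\item Each edge user has an edge of probability $B/m$ to the next gate.
\end{itemize}
In this subsection we assume that the gate is influenced and that no other user of the stage is a seed.
The stage \emph{breaks} if it does not influence the next gate.

At zero prices, the set $Z_0$ of copies whose exits fail contains each $i$ independently with probability $f$.
The stage then breaks with probability
\begin{equation}\label{eq:Phi}
\Phi=\Phi(f)=\Ex\,W(Z_0),\qquad\text{where } W(Z)=x^{m-|Z|}\,y^{|\Ed|-e(Z)} .
\end{equation}

\begin{lemma}[One stage]\label{lem:stage}
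We have $e^{-2A-dB}\le\Phi\le e^{-6A}$.
For any prices, let $\phi$ be the probability that the stage breaks.
\begin{enumerate}
\item[(a)] If all prices are zero outside the copies indexed by an independent set, then $\phi\le\Phi e^{4A}$.
\item[(b)] Suppose that $\alpha\le k$ and that $X$ is $N$-bounded with $N\ge1/\gamma$.
Then there is a number $\ell\in[0,d]$, the \emph{load} of the stage, such that the stage pays at most $Nm\ell$ in expectation and $\phi\ge\Phi e^{A\ell/2}$.
If $\ell\ge8\beta$, then also $\phi\ge\Phi e^{8A}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define a distribution on subsets of $[m]$ by $\nu(Z)=\Pr[Z_0=Z]\,W(Z)/\Phi$.
Adding a vertex to $Z$ multiplies $W(Z)$ by a factor $\kappa$ with $1\le\kappa\le1/(xy^d)\le2$.
Hence
\begin{equation}\label{eq:marginal}
\Pr\nolimits_\nu[\,i\in Z\mid Z\setminus\{i\}\,]=\frac{f\kappa}{1-f+f\kappa}\le2\eta\le\frac12 .
\end{equation}
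The inequality $1-u\ge e^{-2u}$ for $u\in[0,1/2]$ gives $\Phi\ge x^my^{dm/2}\ge e^{-2A-dB}$.
By Jensen's inequality and~\eqref{eq:marginal},
\[
\frac1\Phi=\Ex_\nu\frac1{W(Z)}\ge\exp\Bigl(\frac Bm\,\Ex_\nu\bigl[|\Ed|-e(Z)\bigr]\Bigr)\ge\exp\Bigl(\frac{B|\Ed|}{2m}\Bigr)\ge e^{B/4}\ge e^{6A}.
\]

Now fix any prices.
Let $h$ be the probability that the gate declines, and let $f_i\ge f$ be the value of $\fail$ for $X^i$.
The set of copies whose exits fail is distributed as $Z_0\cup Z_1$, where $Z_1$ is independent of $Z_0$ and is drawn as follows.
With probability $h$ it is $[m]$.
Otherwise it contains each $i$ independently with probability $(f_i-f)/(1-f)$.
Let $M\subseteq\Ed$ be the set of edges whose users decline; it is independent of $Z_0$ and $Z_1$.

Let $U=|Z_1\setminus Z_0|$.
Among the edges that are not inside $Z_0$, let $U'$ count those that are inside $Z_0\cup Z_1$ or belong to $M$.
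Given $Z_0$, $Z_1$ and $M$, the stage breaks with probability $W(Z_0)\,x^{-U}y^{-U'}$.
Write $\Ex_\nu$ for expectation when $Z_0$ has distribution $\nu$ and $(Z_1,M)$ is drawn independently as before.
Then
\begin{equation}\label{eq:tilt}
\frac\phi\Phi=\Ex_\nu\bigl[x^{-U}y^{-U'}\bigr]\ge\exp\Bigl(\frac{A\,\Ex_\nu U+B\,\Ex_\nu U'}m\Bigr).
\end{equation}

\emph{Part (a).}
Here $M=\emptyset$ and $Z_1$ is an independent set of $\Gamma$.
Every edge counted by $U'$ therefore has an endpoint in $Z_0$, so $U'\le d|Z_0|$.
Also $x^{-U}\le x^{-m}\le e^{2A}$ and $y^{-d}-1\le2dB/m$.
Revealing the vertices one at a time and using~\eqref{eq:marginal}, we get
\[
\Ex_\nu\,y^{-d|Z_0|}\le\bigl(1+2\eta(y^{-d}-1)\bigr)^m\le e^{4\eta dB}\le e^{2A}.
\]
The equality in~\eqref{eq:tilt} now gives $\phi\le\Phi e^{4A}$.

\emph{Part (b).}
Define $\ell=(\Ex|Z_1|+\Ex|M|)/m$, which is at most $1+d/2\le d$.
By~\eqref{eq:pay} and Definition~\ref{def:bounded}, the stage pays at most
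\[
Nh+(1-h)N\sum_i(f_i-f)+N\,\Ex|M|\;\le\;Nm\ell .
\]
Let $U''$ be the number of edges of $M$ that are not inside $Z_0$.
By~\eqref{eq:marginal} and independence, $\Ex_\nu[U+U'']\ge m\ell/2$.
Since $U'\ge U''$ and $B\ge A$, inequality~\eqref{eq:tilt} gives $\phi\ge\Phi e^{A\ell/2}$.

By~\eqref{eq:ind} we also have $U'\ge e(Z_1\setminus Z_0)\ge U-k$, and so $2U'\ge U+U''-k$.
If $\ell\ge8\beta$, then $\Ex_\nu U'\ge(4k-k)/2\ge k$.
In that case~\eqref{eq:tilt} gives $\phi\ge\Phi e^{B\beta}\ge\Phi e^{8A}$.
\end{proof}

\subsection{Doubling the Gap}

Choose positive integers $L$ and $T$, with $T$ a multiple of $L$, such that
\begin{equation}\label{eq:LT}
\tfrac18\le L\Phi e^{4A}\le\tfrac12,\qquad\tfrac\eta2\le T\Phi\le2\eta .
\end{equation}
By the bounds on $\Phi$ in Lemma~\ref{lem:stage}, such integers exist and are at most a constant.
They can be found from any estimate of $\Phi$ that has relative error at most $1\%$.

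We build a new module $X'$ from a chain of $T$ stages over $X$.
Its gates are $a_1,\dots,a_{T+1}$, and $a_{T+1}$ is its exit.
The stages are divided into \emph{blocks} of $L$ consecutive stages.
We add an entry $s$ and a \emph{hub} $z$.
The entry has an edge of probability $1$ to $a_1$ and an edge of probability $1/2$ to $z$.
The hub has edges of probability $1$ to $a_{L+1},a_{2L+1},\dots,a_{T+1}$.

The hub makes the same prices face two tests.
When it adopts, the cascade restarts in every block.
A block is short enough to survive the charging of an independent set, but too long to survive heavy loads when $\alpha\le k$.
When the hub fails, the exit depends on all $T$ stages, and this longer chain detects even a light load.

\begin{lemma}[Amplification]\label{lem:amp}
The module $X'$ has base failure $f'=\frac12\bigl(1-(1-\Phi)^T\bigr)\le\eta$.
\begin{enumerate}
\item[(a)] If $\alpha\ge600k$ and prices in $\{0,p^\circ\}$ achieve $\rev\ge Y$ in $X$, then such prices achieve $\rev\ge150kTY$ in $X'$.
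\item[(b)] If $\alpha\le k$ and $X$ is $N$-bounded with $N\ge1/\gamma$, then $X'$ is $75kTN$-bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix prices.
Let $\phi_t$ be the probability that stage $t$ breaks, given that its gate is influenced.
Put $Q=1-\prod_t(1-\phi_t)$ and $Q_0=1-(1-\Phi)^T$, so that $Q\ge Q_0$.
Different stages use disjoint edges and valuations.
If $s$ adopts, the exit is influenced unless the hub fails and some stage breaks.
Thus, in $X'$,
\begin{equation}\label{eq:fail}
1-\fail(\p)=(1-h_s)(1-h_{a_{T+1}})\Bigl(1-\frac{1+h_z}2\,Q\Bigr).
\end{equation}
At zero prices this gives $f'=Q_0/2$.
By~\eqref{eq:LT} we have $\eta/4\le1-e^{-\eta/2}\le Q_0\le2\eta$, so $\eta/8\le f'\le\eta$.

\emph{Part (a).}
In every stage, use the given prices in the copies indexed by an independent set of size $600k$.
Set all other prices to zero.
The hub adopts with probability $1/2$.
Given this, Lemma~\ref{lem:stage}(a) shows that each gate adopts with probability at least $1-L\Phi e^{4A}\ge1/2$.
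The revenue is therefore at least $\frac14\cdot T\cdot600kY$.

\emph{Part (b).}
Let $\ell_t$ be the load of stage $t$, and let $\bar\ell$ be the average of the $T$ loads.
First take $s$ as the seed, and let $P_t$ be the probability that $a_t$ is influenced.
By Lemma~\ref{lem:stage}(b), the stages together pay at most $Nm\sum_tP_t\ell_t$.

Within a block, $P_{t+1}=P_t(1-\phi_t)$, so the sum of $P_t\phi_t$ over the block is at most $1$.
Call a stage \emph{heavy} if $\ell_t\ge8\beta$.
The sum of $P_t$ over the heavy stages of a block is then at most $e^{-8A}/\Phi\le8Le^{-4A}$.
Since $8de^{-4A}\le1/\Delta\le\beta$, every block satisfies
\begin{equation}\label{eq:block}
\sum_{t\text{ in the block}}P_t\ell_t\le8\beta L+8dLe^{-4A}\le9\beta L .
\end{equation}
Hence the stages pay at most
\begin{equation}\label{eq:stagepay}
NmT\min\{9\beta,\bar\ell\}\le9kTN\min\{1,\bar\ell/\beta\}.
\end{equation}

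Next we bound the excess failure $\chi=\fail(\p)-f'$ from below.
Lemma~\ref{lem:stage}(b) and~\eqref{eq:LT} give
\[
\sum_t(\phi_t-\Phi)\ge T\Phi\,\frac{A\bar\ell}2\ge\frac{\eta A\bar\ell}4=\Delta\bar\ell\ge\bar\ell/\beta .
\]
We have $(1-\phi_t)/(1-\Phi)\le e^{-(\phi_t-\Phi)}$, and $1-e^{-u}\ge\frac12\min\{1,u\}$ for $u\ge0$.
Therefore
\[
Q-Q_0=(1-Q_0)\Bigl(1-\prod_t\frac{1-\phi_t}{1-\Phi}\Bigr)\ge\frac14\min\{1,\bar\ell/\beta\}.
\]
In~\eqref{eq:fail}, $\fail(\p)$ is nondecreasing in each of $Q$, $h_s$, $h_{a_{T+1}}$ and $h_z$.
Keeping one of these and resetting the others to their values at zero prices gives
\[
\chi\ge\frac{Q-Q_0}2,\qquad\chi\ge\frac{h_s}2,\qquad\chi\ge\frac{h_{a_{T+1}}}2,\qquad\chi\ge\frac{\eta h_z}8 .
\]
By the first inequality and~\eqref{eq:stagepay}, the stages pay at most $72kTN\chi$.
By the other three and~\eqref{eq:pay}, the entry, exit and hub pay at most $(4+8/\eta)N\chi\le kN\chi$.
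So $\rev(\p)\le75kTN\chi$, which is the first condition of Definition~\ref{def:bounded}.

Finally, let an arbitrary user $u$ be the only seed, and define $P_t$ accordingly.
If $u$ lies in a copy of $X$ or is an edge user, then her own stage pays at most $N+d$, because only her copy and at most $d$ edge users can be reached in it.
Gates that cannot be reached from $u$ have $P_t=0$.
From the first reachable gate onward, $P_{t+1}=P_t(1-\phi_t)$ still holds within each block, so~\eqref{eq:block} holds too.
Allowing $3$ for the entry, exit and hub, we obtain $R(\{u\},\p)\le9kTN+N+d+3\le75kTN$.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
Let $X_0$ be a single user.
Its base failure is $f_0=0$, it earns $r$ at price $p^\circ$, and it is $(1/\gamma)$-bounded by~\eqref{eq:pay}.
Let $X_{j+1}=X_j'$, built with parameters $L_j$ and $T_j$, and let $f_j$ be the base failure of $X_j$.
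For a given $J\ge1$, output $X_J$, its entry $s$, and
\[
c=\frac1\gamma\prod_{j<J}75kT_j .
\]
If $\alpha\ge600k$, Lemma~\ref{lem:amp}(a) gives prices in $\{0,p^\circ\}$ with $R(\{s\},\p)\ge r\gamma\,2^Jc$.
If $\alpha\le k$, Lemma~\ref{lem:amp}(b) shows that $X_J$ is $c$-bounded, and~\eqref{eq:subadd} gives $R(S,\p)\le c|S|$ for every campaign.
So we have an instance of $\gap(r\gamma2^J)$.
The sizes $n_j$ and depths $D_j$ of the modules satisfy
\[
n_{j+1}\le T_j(mn_j+dm/2+1)+3,\qquad D_{j+1}\le T_j(D_j+2)+3 .
\]
The $T_j$ are bounded by a constant.
Hence $X_J$ has $m^{O(J)}$ users and depth at most $C_2^J$, for a constant $C_2$.

\emph{Computing the parameters.}
To choose $L_j$ and $T_j$ we need $\Phi(f_j)$ to within a small additive constant.
Write
\[
W(Z)=x^my^{|\Ed|}\prod_{i\in[m]}\bigl(1+(x^{-1}-1)\mathbf 1[i\in Z]\bigr)\prod_{ii'\in\Ed}\bigl(1+(y^{-1}-1)\mathbf 1[i,i'\in Z]\bigr),
\]
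and expand the products.
The coefficients of the indicators sum to at most $2A+dB$.
So the terms that use exactly $q$ indicators contribute at most $(2A+dB)^q/q!$ to $\Phi(f)$.
The expectation of each term is its coefficient times a power of $f$.
Truncating at $q=O(b)$ therefore evaluates $\Phi$, at any $O(b)$-bit point of $[0,1]$, to within $2^{-b}$ in time $m^{O(b)}$.

Adding a vertex to $Z$ changes $W(Z)$ by at most $1-xy^d\le(A+dB)/m$, so $\Phi$ is $(A+dB)$-Lipschitz in $f$.
By Lemma~\ref{lem:amp}, $f_{j+1}$ is an explicit $T_j$-Lipschitz function of $\Phi(f_j)$.
Errors thus grow by at most a constant factor per level, and $b=O(J)$ suffices for all $J$ levels.
The reduction is deterministic and runs in time $m^{O(J)}$.

\emph{Choosing $J$.}
For (i), take $J=\lfloor\log_{C_2}D_0\rfloor$.
Then $r\gamma2^J\ge D_0^\delta$ for a small fixed $\delta$ and all large $D_0$.

For (ii), take $J=\lceil\log^{K}m\rceil$ with a constant $K>1/\epsilon$.
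Then $\log n=O(\log^{K+1}m)$, so $\log^{1-\epsilon}n=o(J)$, and the reduction takes quasi-polynomial time.

For (iii), recall that under ETH, 3-SAT with $\sigma$ clauses cannot be solved in time $2^{o(\sigma)}$~\cite{ipz}.
Reduce such a formula to $(\Gamma,k)$ with $m=\sigma^{O(1)}$, and take $J=\lceil\sqrt\sigma\,\rceil$.
Then $\log n=O(\sqrt\sigma\log\sigma)$, so $\log n/\log\log n=O(J)$.
For a small fixed $\delta$ and large $\sigma$, this gives $n^{\delta/\log\log n}\le r\gamma2^J$.
A polynomial-time algorithm for the resulting instance would decide the formula in time $2^{O(\sqrt\sigma\log\sigma)}$.
\end{proof}

The random edges are essential to Theorem~\ref{thm:ic}.
Suppose that all edges have probability $1$ and that there is one seed.
The influenced users who decline are then leaves of an out-tree rooted at the seed.
By~\eqref{eq:pay}, the optimal revenue is at most $1/\gamma$ times the largest number of leaves of such a tree.
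Charging $p^\circ$ to the leaves of a tree, and $0$ elsewhere, earns $r$ per leaf.
So the constant-factor algorithm of Daligault and Thomass\'e~\cite{daligault} for out-branchings with many leaves gives a constant factor for \pricing{} in that case.

\section{Conclusions and Discussions}\label{sec:discuss}

Submodularity lets one choose seeds without much regard for the diffusion model, but it gives no such freedom in choosing prices.
On acyclic networks with given seeds, and unless $\textbf{P}=\NP$, LT is the only concave threshold model on $[0,1]$ in which the optimal revenue can be approximated within a subpolynomial factor.
Under the same assumption, IC admits no constant factor.
By Lemma~\ref{lem:search}, unless $\NP\subseteq\textbf{BPP}$, no polynomial-time adaptation of the heuristics of~\cite{lu} to IC with uniform valuations can have a constant-factor guarantee for \pricing.

The exponents are not settled.
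For non-uniform concave $H$ with $H'(1)>0$, the best factor in terms of depth lies between $D^{1/2-\epsilon}$ and $O(D)$.
For IC it is polynomial in $D$, but we do not know whether a factor polynomial in $n$ is \NP-hard.

Our constructions also rely on three features of the problem, and removing any of them might allow good algorithms.
The edges are directed, so that a chain cannot activate its own hub.
The prices are fixed in advance, whereas a seller who watched the cascade could charge users only after seeing the hub adopt.
Finally, when seeds may be bought freely, each one costs far more than any user pays.
It remains open whether a high-return campaign can be approximated when the seed cost is a bounded multiple of the revenue from one user.

\end{document}
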